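# Optimal Causal Discovery from Heteroscedastic Stochastic Dynamical Systems without Mixing or Incoherence

Claude

*Autonomous unpublished manuscript*

## Abstract

When the drift of a stochastic system is known, the remaining causal couplings can be modeled by a sparse matrix in the diffusion term. Chen, Shi and Yue (2026) state that a node with at most $s$ parents among $p$ variables is recovered from $n\gtrsim s^3\log p$ observations if its weakest coupling exceeds $\sqrt{s\log p/n}$. They assume mixing, stability and incoherence. We improve both rates, replacing these assumptions by conditions on moments and curvature along the observed path. Our estimator needs $n\gtrsim s^2\log p$ in polynomial time, or $n\gtrsim s\log p$ with an exhaustive initializer. Parents that carry their own noise are found at strength $\sqrt{\log p/n}$. If the diffusion coefficient of the target crosses zero, the threshold falls to $\sqrt s\,\log p/n$. Lower bounds show that both thresholds, and the sample size $s\log p$, are optimal up to constants. We also give a sign test that controls false edges for every known drift and every diffusion matrix.

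## 1 Introduction

Mechanistic models often describe the average motion of a system well and say little about its fluctuations. Chen, Shi and Yue (2026), hereafter CSY, turn this observation into a causal discovery problem. In their model

$$dX_i(t)=g_i(t,X(t))\,dt+\big(A_i^\top X(t)\big)\,dW_i(t),$$

physics supplies the drift $g$, and $j$ is a parent of $i$ when $A_{ij}\ne0$. Feedback loops are allowed, and the data are one trajectory of the Euler–Maruyama chain.

CSY analyze an $\ell_1$-penalized quasi-likelihood by the primal-dual witness method. Their guarantee therefore inherits the incoherence condition and the root-$n$ rate of Lasso theory. It is unclear whether these features belong to the problem or to the estimator.

> *Research Question: How short can the trajectory be, and how weak can a coupling be, before exact recovery becomes impossible?*

Two obstacles stand in the way. *First*, the likelihood is even in $A_i$, so estimating a row is a phase retrieval problem. *Second*, the regressors are the trajectory itself, which may decay, explode or fail to mix.

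The model also offers two advantages. *First*, since the drift is known, the innovation of each variable is observed, and its sign is an independent fair coin. Testing against this coin removes the need for incoherence. *Second*, the noise in the target vanishes on the hyperplane $\{x:A_i^\top x=0\}$. Observations near this hyperplane locate it faster than the root-$n$ rate.

### 1.1 Main Contributions

**A test valid for arbitrary dynamics.** Theorem 1 controls false edges with no assumption on $g$ or $A$ beyond the model itself. It also gives an explicit detection threshold for each parent.

**Improved recovery guarantees.** Theorem 2 is the main result. The table compares the rates, treating regularity constants as fixed, as CSY do.

| Result | Sample size | Weakest coupling |
|---|---|---|
| CSY, as stated | $s^3\log p$ | $\sqrt{s\log p/n}$ |
| Theorem 2(a) | $s^2\log p$ (polynomial time) or $s\log p$ (exhaustive) | $\sqrt{\log p/n}$ |
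| Theorem 2(b), with crossing | the same | $\sqrt s\,\log p/n$ |

For a parent with no noise of its own, our thresholds are larger by a factor $\sqrt s$. They then equal the CSY threshold in part (a) and its square in part (b).

**Matching lower bounds.** Theorem 5 shows that no estimator improves our two thresholds in the table, or the sample size $s\log p$, beyond replacing $\log p$ by $\log(p/s)$.

## 2 Literature Review

**Heteroscedastic Regression.** Apart from CSY, the closest work is Baby, Das, Nagaraj and Netrapalli (2023). For i.i.d. Gaussian regressors in dimension $p$ and noise level $f^\top x$, they estimate $f$ with squared error $\tilde O(1/n+p^2/n^2)$, and they also handle an unknown mean. The idea that repeated reweighting toward low-noise observations gives a fast rate is theirs. We treat sparse vectors and dependent regressors, avoid extra logarithmic factors, and determine the support recovery threshold. Kolar and Sharpnack (2012) study sparse log-linear variances, which cannot vanish.

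**Phase Retrieval and Localization.** Our convex initializer uses the lifting of Candès, Strohmer and Voroninski (2013) and Li and Voroninski (2013). Its sample size $s^2\log p$ is the usual one for efficient sparse phase retrieval (Cai, Li and Ma, 2016). Our refinement step adapts margin-based learning of halfspaces (Balcan, Broder and Zhang, 2007). In particular, Zhang (2018) combines shrinking bands, an $\ell_1$ constraint and hard thresholding. There the side of the hyperplane is observed, whereas here it is hidden.

**Testing and Learning without Mixing.** Our sign statistics follow the principle of conditional randomization (Candès, Fan, Janson and Lv, 2018) and its martingale form (Shaer, Maman and Romano, 2023). Simchowitz et al. (2018) replace mixing by small-ball conditions in linear system identification. Shen, Wu, Majid and Moitra (2026) learn Gaussian graphical models from a Glauber trajectory without mixing. These works do not address graph recovery in the diffusion term.

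## 3 Problem Setup

As in CSY, we observe $X_0,\dots,X_n$ from

$$X_{k+1,j}=X_{k,j}+g_j(k\Delta,X_k)\Delta+(A_j^\top X_k)\sqrt\Delta\,z_{k+1,j}.\tag{1}$$

The $z_{k,j}$ are i.i.d. standard normal and independent of $X_0$, and $g$ is a known measurable function. Fix a node $i$ and put $\theta=A_i$ and $pa(i)=\operatorname{supp}\theta$. We assume $1\le|pa(i)|\le s$, since $\theta=0$ makes all residuals vanish. Let $\theta_{\min}=\min_{j\in pa(i)}|\theta_j|$. Throughout, $p\ge2$, $\delta\in(0,1/2]$ and $\ell=\log(p/\delta)$.

**Rounds.** Group the steps into rounds $t=1,\dots,\lfloor n/2\rfloor$, and let $\mathcal G_t=\sigma(X_0,z_1,\dots,z_{2t})$. Choose any normalizer $\nu_t>0$ computed from $X_0,\dots,X_{2t-2}$. Define the observable quantities

$$x_t=\frac{X_{2t-1}}{\nu_t},\qquad m_t=\frac{X_{2t-2}+g((2t-2)\Delta,X_{2t-2})\Delta}{\nu_t},\qquad \xi_t=x_t-m_t,$$

$$y_t=\frac{X_{2t,i}-X_{2t-1,i}-g_i((2t-1)\Delta,X_{2t-1})\Delta}{\nu_t\sqrt\Delta}.$$

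Write $Y_t=\theta^\top x_t$ and $v_{t,j}=\sqrt\Delta\,|A_j^\top X_{2t-2}|/\nu_t$. Given $\mathcal G_{t-1}$,

$$\xi_t\sim\mathcal N\big(0,\operatorname{diag}(v_{t,j}^2)\big),\qquad y_t=Y_t\,z_{2t,i},\tag{2}$$

and $z_{2t,i}$ is independent of $\xi_t$. The upper bounds use only (2). Coordinates known not to be parents may therefore be deleted, in which case $p$ counts the remaining ones.

**Predictable averages.** For a batch $\mathcal B$ of consecutive rounds, define the random probability measure

$$\Pi f=\frac1{|\mathcal B|}\sum_{t\in\mathcal B}\mathbb E[f(x_t,\xi_t,y_t)\mid\mathcal G_{t-1}].$$

For example, $\Pi(xx^\top)$ is the analogue of the predictable Gram matrix of CSY. Matrix $\ell_1$ norms are entrywise, and $\mathbf e_j$ denotes a coordinate vector.

## 4 Causal Graph Estimation

The basic identity is $\mathbb E\cos(az)=e^{-a^2/2}$ for standard normal $z$. Given a guess $U$ of $Y$, a width $h$ and a constant $L$, put

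$$I(U)=\mathbf 1\{h\le|U|\le2Lh\},\qquad R(U)=I(U)\{1-\sqrt e\cos(y/U)\}.$$

Expressions containing the factor $I$ are zero off the band. We have $|R|\le3$, and

$$\mathbb E[R\mid x]=I\,F(Y/U),\qquad F(r)=1-e^{(1-r^2)/2}.$$

Since $F'(r)=re^{(1-r^2)/2}$ and $|F''|\le2$,

$$|F(1+r)-r|\le r^2,\qquad |F'|\le1,\qquad F'\ge\tfrac12\ \text{ on }[\tfrac12,\tfrac32].\tag{3}$$

Thus $R$ is a bounded and nearly unbiased measurement of the relative error $Y/U-1$.

Let $H(u)=u^2/2$ for $|u|\le T$, and $H(u)=T|u|-T^2/2$ otherwise. For responses $R_t$, features $Z_t$ and a compact set $\mathcal K$, define

$$\operatorname{Fit}(R,Z,\mathcal K)\in\arg\min_{b\in\mathcal K}\sum_{t\in\mathcal B}H(R_t-b^\top\bar Z_t).$$

Here $\bar Z_t$ is $Z_t$ clipped coordinatewise at the level given in Lemma 6. Let $\mathrm{HT}_s$ keep the $s$ largest coordinates of a vector in absolute value.

We use two schedules:

- **Fixed band:** $(\varepsilon_r,h_r)=(2^{-r}\varepsilon_0,h_0)$.
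- **Shrinking band:** $(\varepsilon_r,h_r)=(\varepsilon_0,2^{-r}h_0)$.

Let $N=\lfloor n/6\rfloor$, and let $J$ be the largest integer with $N\varepsilon_J^2h_J\ge C_1s\ell$. The constants $\varepsilon_0,h_0,T,\zeta,C_1,C_2$ depend only on $L$ and are fixed in the proofs. For the fixed band, Steps 2 and 3 use the constant $L'$ of Lemma 11 in place of $L$.

**Algorithm 1 (localized sign selection).** Input: the data, $g$, $s$, $L$ and $\delta$.

1. **Initialize** on the first $N$ rounds, in one of two ways.
   - *Convex.* Let $\hat M=\operatorname{Fit}\big(\min(y^2,T/4),\,xx^\top,\,\{M=M^\top:\|M\|_1\le L^2s\}\big)$. Let $a$ minimize $\|aa^\top-\hat M\|_F$, and set $u=\mathrm{HT}_s(a)$.
   - *Exhaustive.* Let $\mathcal A$ be the union, over supports of size $s$, of minimal $\zeta$-nets of the radius-$L$ ball. Apply Fit to the response $\cos y$ and the features $(e^{-(a^\top x)^2/2})_{a\in\mathcal A}$, with $\mathcal K$ the set of coordinate vectors. Let $u$ be the selected element of $\mathcal A$.
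2. **Refine.** For $r=0,\dots,J-1$, take the next $\lfloor N/(2(J-r)^2)\rfloor$ rounds. With $(\varepsilon,h)=(\varepsilon_r,h_r)$ and $U=u^\top x$, compute
$$(\hat b_0,\hat b')=\operatorname{Fit}\Big(R(U),\ \varepsilon I(U)\big(1,\tfrac{hx}U\big),\ \{|b_0|\le2,\ \|b'\|_2\le2,\ \|b'\|_1\le3\sqrt s\}\Big).$$
Replace $u$ by $\mathrm{HT}_s\big((1+\varepsilon\hat b_0)u+\varepsilon h\hat b'\big)$.
3. **Select** on the next $N$ rounds, with $(\varepsilon,h)=(\varepsilon_J,h_J)$. Put $U^{(j)}=u^\top x-u_jx_j$ and
$$S_j=\operatorname{sign}(\xi_j)\,\mathbf 1\{|\xi_j|\le L\}\,\operatorname{sign}(U^{(j)})\,R(U^{(j)}).$$
Return $u$ and
$$\hat{\mathcal N}(i)=\Big\{j:\ |u_j|>\varepsilon h\ \text{ or }\ \Big|\sum_tS_{t,j}\Big|>C_2\sqrt{Nh\ell}\Big\}.$$

The algorithm uses at most $3N$ rounds, split into $O(\log n)$ batches of length $\Omega(n/\log^2n)$. With the convex initializer it runs in polynomial time, because Lemma 6 needs only approximate minimizers.

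## 5 Main Theoretical Results

All statements concern one node. Replacing $\delta$ by $\delta$ divided by the number of nodes gives the whole graph. The lemmas are stated in Appendix A and proved in Appendix B. The standard facts (F1)–(F4) are listed in Appendix C.

### 5.1 Statistical Guarantees under Arbitrary Dynamics

We begin with a simpler test that needs no initial estimate. Let $x^{(j)}=x-\xi_j\mathbf e_j$. Fix $q\in\{2,\infty\}$ with dual exponent $q'$, and read $0/0$ as $0$. Define

$$V_j=\operatorname{sign}(\xi_j)\cos(y)\,\frac{x^{(j)}}{\|x^{(j)}\|_q},\qquad \kappa_j=\Pi\left[\frac{|\xi_j|(\theta^\top x^{(j)})^2}{\|x^{(j)}\|_q}\,e^{-\{(\theta^\top x^{(j)})^2+\theta_j^2\xi_j^2\}/2}\right],$$

where $\Pi$ averages over all $n'=\lfloor n/2\rfloor$ rounds.

**Theorem 1 (Support Recovery by Sign Screening).** *Let $\lambda=\sqrt{2\log(2p^2/\delta)/n'}$, and select $j$ when $\|\sum_tV_{t,j}\|_q>n'\lambda$. For every $g$, $A$, $\Delta$ and initial law, the following hold with probability at least $1-\delta$.*

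1. *Every selected node is a parent of $i$.*
2. *Every $j$ with $\kappa_j|\theta_j|>3\lambda\|\theta\|_{q'}$ is selected.*

**Proof.** Condition on $\mathcal G_{t-1}$, $x^{(j)}$ and $|\xi_j|$, and put $a=\theta^\top x^{(j)}$ and $b=\theta_j|\xi_j|$. By (2), the conditional mean of $\operatorname{sign}(\xi_j)\cos y$ is

$$\tfrac12\big(e^{-(a+b)^2/2}-e^{-(a-b)^2/2}\big)=-e^{-(a^2+b^2)/2}\sinh(ab).$$

If $\theta_j=0$, the $V_{t,j}$ are martingale differences of norm at most one. By (F2), applied coordinatewise when $q=\infty$, node $j$ is selected with probability at most $\delta/p$.

If $\theta_j\neq0$, then $\operatorname{sign}(\theta_j)\,a\sinh(ab)\ge a^2|b|$. Hence

$$\|\theta\|_{q'}\|\Pi V_j\|_q\ge|\theta^\top\Pi V_j|\ge\kappa_j|\theta_j|.$$

The centered increments have norm at most two. By (F2), $\|\sum_tV_{t,j}-n'\Pi V_j\|_q\le2n'\lambda$ except with probability $\delta/p$. A union bound over $j$ finishes the proof. ∎

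Suppose $\|\theta\|_2$ is bounded. Suppose also that, with constant $\Pi$-probability, $|\xi_j|$ and $|\theta^\top x^{(j)}|$ are of order one and $\|x^{(j)}\|_q$ is bounded. The threshold is then $\sqrt{\ell/n}$ for $q=2$ and at most $\sqrt{s\ell/n}$ for $q=\infty$. These are the norms in which CSY bound the state in their stable and unstable regimes, respectively. No separate sample size condition appears, and the non-parents may be arbitrarily collinear.

### 5.2 Statistical Guarantees with Optimal Rates

For a constant $c_0$, let $\mathcal C=\{a:\|a\|_1\le c_0\sqrt s\|a\|_2\}$. Each condition below is an event attached to a batch.

**Assumption 1 (Moments and curvature).**

- **(A1)** $\Pi(a^\top x)^8\le L$ for all unit vectors $a\in\mathcal C$.
- **(A2)** $\Pi(|x^\top Mx|\ge\|M\|_F/L)\ge1/L$ for all symmetric $M$ with $\|M\|_1\le2c_0s\|M\|_F$.

The next assumption says that the band of width $h$ around the hyperplane has mass of order $h$, and that the design is nondegenerate on it. Put $w_h(Y)=\min(1,h^2/Y^2)$. For $d=\rho\theta+d_\perp$ with $d_\perp\perp\theta$, define the norm $|d|_h=h|\rho|+\|d_\perp\|_2$. Note that

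$$|d|_h\le2\|d\|_2\qquad\text{if }h\le\|\theta\|_2.\tag{4}$$

**Assumption 2 (Crossing at scale $h$).**

- **(W1)** $\Pi[w_h(Y)\{1+(a^\top x)^8\}]\le Lh$ for all unit vectors $a\in\mathcal C$.
- **(W2)** $\Pi(2h\le|Y|\le Lh,\ |d^\top x|\ge|d|_h/L)\ge h/L$ whenever $\|d_\perp\|_1\le80\sqrt s\,|d|_h$.

We call node $j$

- *excited* if $\Pi(1/L\le|Y|\le L,\ 1/L\le|\xi_j|\le L)\ge1/L$;
- *excited at scale $h$* if $\Pi(2h\le|Y|\le Lh,\ 1/L\le|\xi_j|\le L)\ge h/L$.

**Theorem 2 (Support Recovery with Optimal Rates).** *For each $L\ge3$ there are constants $C$ and $c_0$, depending only on $L$, with the following property. Let $1/L\le\|\theta\|_2\le L$. Suppose that*

$$n\ge Cs^2\ell\ \ \text{(convex initializer)}\qquad\text{or}\qquad n\ge Cs\ell\ \ \text{(exhaustive initializer)}.$$

*For either schedule, the corresponding implication below holds with probability at least $1-\delta$.*

**(a)** *Fixed band. If Assumption 1 holds on every batch, then $\hat{\mathcal N}(i)\subseteq pa(i)$ and $\min_\pm\|u\pm\theta\|_2\le C\sqrt{s\ell/n}$. Moreover, $\hat{\mathcal N}(i)$ contains every $j$ with $|\theta_j|\ge C\sqrt{s\ell/n}$, and every $j$ that is excited on the last batch and has*

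$$|\theta_j|\ge C\sqrt{\ell/n}.$$

**(b)** *Shrinking band. If Assumption 1 holds on the first batch, and Assumption 2 holds on each later batch at the scale used there, then $\hat{\mathcal N}(i)\subseteq pa(i)$ and $\sin\angle(u,\theta)\le Cs\ell/n$. Moreover, $\hat{\mathcal N}(i)$ contains every $j$ with $|\theta_j|\ge Cs\ell/n$, and every $j$ that is excited at scale $h_J$ on the last batch and has*

$$|\theta_j|\ge C\sqrt s\,\ell/n.$$

**Proof.** In (b), take $h_0=1/L$. In (a), take $h_0$ and $L'$ from Lemma 11. In both cases $h_0\le\|\theta\|_2$, and Assumption 2 is available on each later batch at the scale used there. Choose $\varepsilon_0$ small enough for Lemmas 9 and 10.

Apply Lemma 7 with $\eta=\varepsilon_0h_0/(12L)$ and failure probability $\delta/3$. The assumptions and the law of $y$ given $x$ are unchanged by $\theta\mapsto-\theta$. After fixing this sign, (4) gives $|u-\theta|_{h_0}\le\varepsilon_0h_0$.

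Suppose that $|u-\theta|_{h_r}\le\varepsilon_rh_r$ before refinement $r$, and put $m=J-r$. The batch length $N_r$ is at least $N/(4m^2)$, and $2^m\ge m^3/4$. Therefore

$$N_r\varepsilon_r^2h_r\ge\frac{2^m}{4m^2}\,C_1s\ell\ge\frac{C_1}{16}\,ms\ell.$$

For $C_1$ large, Lemma 9 applies with failure probability $2^{-m}\delta/3$. Since $h_{r+1}\le h_r$, the new vector satisfies

$$|u-\theta|_{h_{r+1}}\le\varepsilon_rh_r/2=\varepsilon_{r+1}h_{r+1}.$$

The final vector thus has $|u-\theta|_{h_J}\le\varepsilon_Jh_J$. Apply Lemma 10 with failure probability $\delta/3$. It excludes all non-parents. It detects every parent of strength at least $3\varepsilon_Jh_J$, and every parent excited at scale $h_J$ of strength at least $C\sqrt{h_J\ell/N}$.

By maximality of $J$, we have $\varepsilon_J^2h_J\le4C_1s\ell/N$. In (a), $h_J$ is a constant and $\varepsilon_J\lesssim\sqrt{s\ell/n}$. In (b), $\varepsilon_J$ is a constant and $h_J\lesssim s\ell/n$. Substitution gives all the claims. ∎

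The assumptions follow from simple conditions on the noise levels. Let $\tau_t^2=\sum_j\theta_j^2v_{t,j}^2$, and let $\operatorname{avg}_t$ denote the average over a batch.

**Proposition 3 (Sufficient conditions).** *For $K\ge1$ there is $L=L(K)$ such that the following holds for every $c_0$. Suppose that $1/K\le\|\theta\|_2\le K$, and that on a batch*

$$\|m_t\|_2\le K,\qquad \|v_t\|_\infty\le K,\qquad \operatorname{avg}_t\,v_{t,j}^2v_{t,l}^2\ge1/K\ \text{ for all }j,l.\tag{5}$$

*Then Assumption 1 holds and every node is excited. Suppose in addition that*

$$\operatorname{avg}_t\,\tau_t^{-1}\le K.\tag{6}$$

*Then, for every $h\le1$, Assumption 2 holds and every $j$ with $|\theta_j|\le1/L$ is excited at scale $h$.*

For any drift of linear growth, stable or not, the choice $\nu_t=1+\|X_{2t-2}\|_2$ makes the first two bounds in (5) deterministic. The other conditions ask that the noise is not switched off too often.

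**Corollary 4 (Exact recovery).** *Let $1/K\le\|\theta\|_2\le K$, and let $n$ satisfy the condition of Theorem 2 with a large $C=C(K)$. Suppose that, with probability at least $1-\delta_0$, (5) holds on every batch. Then the fixed band returns $pa(i)$ with probability at least $1-\delta-\delta_0$ whenever $\theta_{\min}\ge C\sqrt{\ell/n}$. If (6) also holds on that event, the shrinking band does so whenever $\theta_{\min}\ge C\sqrt s\,\ell/n$.*

**Proof.** Combine Theorem 2 and Proposition 3. For the shrinking band, parents with $|\theta_j|>1/L$ meet the first threshold of Theorem 2(b) once $n/(s\ell)$ is large. ∎

**Remark (On the assumptions).** Our assumptions and those of CSY are not nested. A Gram matrix condition cannot replace (A2). To see this, let two noise-free coordinates start at $(1,1)$, and let a linear drift rotate them by a quarter turn per step. Their Gram matrix over any even number of steps is the identity. Yet $|X_{k,1}|=|X_{k,2}|=1$, so the rows $\mathbf e_1$ and $\mathbf e_2$ give a third node the same law.

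With the exhaustive initializer, (A2) is used only for matrices of rank at most two. It is then a quantitative form of identifiability. As with the constants in CSY, the value of $L$ for a given system can depend on $\Delta$ and $p$.

**Remark (On the earlier guarantee).** The smooth part of the CSY objective is even, so its gradient vanishes at zero. Hence zero is a strictly dual feasible stationary point inside their region of restricted convexity. Their exact recovery assertion therefore cannot hold for every such stationary point. We compare with the rates as stated there and use none of their lemmas.

### 5.3 Lower Bounds

**Theorem 5 (Limits of Support Recovery).** *There are absolute constants $c,L>0$ such that the following holds. Let $s\ge2$, $p\ge16s$, $\Delta>0$ and $0<\beta\le(s-1)^{-1/2}$. There are two families of systems (1) with $p$ candidate parents, $|pa(i)|=s$, $1\le\|\theta\|_2\le\sqrt2$ and $\theta_{\min}=\beta$, with these properties.*

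**(a)** *In the first family, Assumption 1 holds on every batch of at least two rounds, and all parents are excited except one of strength $1$. If $\beta\le c\sqrt{\log(p/s)/n}$, every estimator of $pa(i)$ errs with probability at least $1/2$ on some member.*

**(b)** *In the second family, (5) and (6) hold with $K=2$. The same conclusion holds if $\beta\le c\sqrt s\log(p/s)/n$.*

Taking $\beta=(s-1)^{-1/2}$ shows that $n\gtrsim s\log(p/s)$ is necessary. For fixed $\delta$ and $s\le p^{0.99}$, these bounds match Theorem 2 up to constants.

**Proof.** Use nodes $0,\dots,p+1$, with target $i=p+1$, candidates $1,\dots,p$, and $\nu_t=1$. Node $0$ is constantly $1$. Each candidate has drift $-x_j/\Delta$, row $\mathbf e_0/\sqrt\Delta$ and an independent standard normal start. The candidate values are then i.i.d. standard normal. The target starts at zero and has zero drift, and

$$\theta=\mathbf e_1+\beta\sum_{j\in S}\mathbf e_j,\qquad S\subseteq\{2,\dots,p\},\quad|S|=s-1.$$

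This is family (b). It has $m_t=0$ and $v_{t,j}=1$, so (5) and (6) hold.

For family (a), give node $1$ a zero row, a deterministic start and a time-dependent affine drift. Choose them so that $X_{k,1}\in\{1,2\}$ is deterministic and alternates from round to round. Condition (A1) is clear, and nodes $j\ge2$ are excited because $\mathbb P(|Y|\ge1)\ge1/2$. For a symmetric $M$, let $M'$ be the block on $\{2,\dots,p\}$. Then

$$\mathbb E(x^\top Mx)^2=(M_{11}x_1^2+\operatorname{tr}M')^2+4x_1^2\sum_{j\ge2}M_{1j}^2+2\|M'\|_F^2.$$

This is at least $\|M\|_F^2$ for one of the two values of $x_1$. Each value occupies at least a third of the batch, so (F3) gives (A2).

Put $h=\beta\sqrt{s-1}\le1$, and let $P_S$ be the law of the data. The law of the candidates does not depend on $S$. Given the candidates, the target increments divided by $\sqrt\Delta$ are independent $\mathcal N(0,(\theta^\top X_k)^2)$. Let $Q$ be the law in which their variances are instead $X_{k,1}^2+h^2$.

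Write $\theta^\top X_k=X_{k,1}+hG$, with $G$ standard normal and independent of $X_{k,1}$. The ratio of the two variances has mean one, so

$$\mathrm{KL}(P_S\|Q)=\frac12\sum_{k<n}\mathbb E\big[\log(X_{k,1}^2+h^2)-\log(X_{k,1}+hG)^2\big].$$

In family (b), $X_{k,1}+hG$ has the law of $\sqrt{1+h^2}\,X_{k,1}$. Therefore

$$\mathrm{KL}(P_S\|Q)\le\frac n{2\sqrt{2\pi}}\int_{\mathbb R}\log(1+h^2/u^2)\,du=\sqrt{\pi/2}\;nh.$$

In family (a), put $a=X_{k,1}/h\ge1$. The expectation equals $\log(1+a^{-2})-2\,\mathbb E[\log|1+G/a|-G/a]$. On $|G|\le a/2$, the last integrand is at least $-G^2/a^2$. By Cauchy–Schwarz, the complementary event contributes at most $C(1+\log a)e^{-a^2/16}$ in absolute value. Hence $\mathrm{KL}(P_S\|Q)\le Cnh^2$.

The logarithm of the number of sets $S$ is at least $(s-1)\log(p/s)\ge4\log2$. For small $c$, the divergence is at most a quarter of $(s-1)\log(p/s)$ in either family. Now apply (F4). ∎

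## 6 Conclusion

A known drift exposes the innovations, and the innovations can be used to test edges without incoherence or mixing. The optimal signal threshold for noisy parents is $\sqrt{\log p/n}$ under moment and curvature conditions. It is $\sqrt s\log p/n$ when the target's diffusion coefficient also crosses zero.

Several questions remain. (1) We do not close the gap between $s\log p$ and $s^2\log p$ for polynomial-time methods. (2) Our results concern the Euler–Maruyama chain, and we make no claim for exact samples of the continuous SDE. (3) The sign tests need the correct drift, so misspecification requires a separate analysis. (4) The constants are not optimized, and the algorithms have not been evaluated numerically.

## Appendix A. Technical Details

Each lemma concerns one batch, whose length is denoted by $N$. Objects called *fixed* may depend on earlier rounds. Put $\phi(u)=\min(1,u^2)$. In Lemmas 8–11, constants depend only on $L$. We always take $c_0\ge161$.

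**Lemma 6 (Clipped Huber regression).** *Let $T,\Lambda,k\ge1$, $\zeta\in(0,1)$ and $\omega>0$. Fix functions $Z(x)\in\mathbb R^D$ and $R(x,y)$ with $|R|\le T/4$, and put $\mu=\mathbb E[R\mid x]$. Fix a compact set $\mathcal K\subseteq\{\|b\|_1\le\sqrt k\}$ and a point $b^*\in\mathcal K$. Let $\hat b\in\mathcal K$ solve $\operatorname{Fit}(R,Z,\mathcal K)$ to additive accuracy $\zeta N\omega$, with clipping level $B=\sqrt{\Lambda k/\zeta}$.*

*Suppose $N\omega\ge C(T,\Lambda,\zeta)\,k\log(2D/\delta)$. Then, with probability at least $1-\delta$, the condition $\max_j\Pi(Z_j^2+Z_j^4)\le\Lambda\omega$ implies*

$$\Pi\,\phi\big((\hat b-b^*)^\top Z\big)\le C_0\big\{\Pi(\mu-b^{*\top}Z)^2+\zeta\omega\big\},$$

*where $C_0$ is an absolute constant.*

**Lemma 7 (Initialization).** *Let $\eta\in(0,1)$, $c_0\ge L^2/\eta$ and $1/L\le\|\theta\|_2\le L$. Suppose $N\ge C(L,\eta)s^2\ell$ for the convex initializer, or $N\ge C(L,\eta)s\ell$ for the exhaustive one. For suitable $T$ and $\zeta$, with probability at least $1-\delta$, Assumption 1 implies $\min_\pm\|u\pm\theta\|_2\le6L\eta$.*

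**Lemma 8 (Comparison of bands).** *Assume (W1), and let $\varepsilon\le1/4$. Let $U=\alpha Y+G$, where $|\alpha-1|\le\varepsilon$ and $G=f^\top x$ for a $2s$-sparse $f$ with $\|f\|_2\le2\varepsilon h$. Then, with $I=I(U)$:*

1. *$\Pi[I\{1+(a^\top x)^4\}]\le Ch$ for all unit $a\in\mathcal C$.*
2. *$\Pi[(I+\mathbf 1\{|Y|\le Lh\})\,\mathbf 1\{|G|>h/4\}]\le C\varepsilon^2h$.*
3. *If $2h\le|Y|\le Lh$ and $|G|\le h/4$, then $I=1$.*

In the next two lemmas, $h\le\|\theta\|_2$ and $\varepsilon\le\varepsilon_0$ for a small $\varepsilon_0=\varepsilon_0(L)\le1/(40L)$. The vector $u$ is fixed and $s$-sparse, and $|u-\theta|_h\le\varepsilon h$.

**Lemma 9 (Refinement).** *Suppose $N\varepsilon^2h\ge Cs\ell$. With probability at least $1-\delta$, Assumption 2 implies that the update $u^+$ of Step 2 satisfies $|u^+-\theta|_h\le\varepsilon h/2$.*

**Lemma 10 (Selection).** *Suppose $Nh\ge36\ell$ and $C_2$ is large enough. With probability at least $1-\delta/3$, (W1) implies the following. Step 3 selects no non-parent. It selects every $j$ with $|\theta_j|\ge3\varepsilon h$, and every $j$ excited at scale $h$ with $|\theta_j|\ge C\sqrt{h\ell/N}$.*

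**Lemma 11 (A band of constant width).** *There are $h_0\le1/L$ and $L'\ge L$ such that, if $1/L\le\|\theta\|_2\le L$, Assumption 1 implies Assumption 2 at scale $h_0$ with constant $L'$. Every excited node is excited at scale $h_0$ with constant $L'$.*

## Appendix B. Proofs for the Technical Details

### B.1 Proof of Lemma 6

Here $\lesssim$ hides absolute constants. Let $\mathcal E=\Pi(\mu-b^{*\top}Z)^2+\zeta\omega$ and $v=\hat b-b^*$.

*Clipping.* Since $|Z_j-\bar Z_j|\le Z_j^2/B$, Minkowski's inequality gives

$$\Pi\big(b^\top(Z-\bar Z)\big)^2\le4k\Lambda\omega/B^2=4\zeta\omega\qquad\text{for }\|b\|_1\le2\sqrt k.\tag{7}$$

Thus $\beta=\mu-b^{*\top}\bar Z$ satisfies $\Pi\beta^2\lesssim\mathcal E$.

*Concentration.* Put $e_t=R_t-\mu_t$ and $q=\lceil\Lambda k/\zeta\rceil$. Let $\mathcal V$ be the set of averages of $q$ elements of $\{0,\pm2\sqrt k\,\mathbf e_j\}$, so that $|\mathcal V|\le(2D+1)^q$. The variables $H(\beta)\le T(T/4+\sqrt kB)$ and $\bar Z_j^2\le B^2$ are both at most $C(T,\Lambda,\zeta)k$.

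Apply (F1) with a union bound. Outside an event of probability $\delta$, the moment condition implies

$$\sum_tH(\beta_t)\lesssim N\mathcal E,\qquad \sqrt k\,\Big\|\sum_te_t\bar Z_t\Big\|_\infty\lesssim\zeta N\omega,\qquad \max_j\sum_t\bar Z_{t,j}^2\le3N\Lambda\omega,\tag{8}$$

$$N\,\Pi\phi(v'^\top\bar Z)\le2\sum_t\phi(v'^\top\bar Z_t)+\zeta N\omega\qquad\text{for all }v'\in\mathcal V.\tag{9}$$

For the middle bound in (8), take $\lambda=\zeta/(T^2\Lambda\sqrt k)\le1/(TB)$ in (F1).

*Empirical error.* For $|e|\le T/2$, comparing derivatives in $a$ shows that

$$\tfrac12H(a)\le H(a+e)-H(e)-ea\le\tfrac32H(a).$$

Put $\hat\beta=\mu-\hat b^\top\bar Z$, so that $\beta-\hat\beta=v^\top\bar Z$. Near-optimality of $\hat b$ and (8) give

$$\sum_tH(\hat\beta_t)\le3\sum_tH(\beta_t)+2v^\top\sum_te_t\bar Z_t+2\zeta N\omega\lesssim N\mathcal E.$$

Since $\phi\le2H$ and $H(a-b)\le2H(a)+2H(b)$, we obtain $\sum_t\phi(v^\top\bar Z_t)\lesssim N\mathcal E$.

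*Transfer to $\Pi$.* We use Maurey's sampling argument (Pisier, 1981). Consider a random vector that equals $2\sqrt k\operatorname{sign}(v_j)\mathbf e_j$ with probability $|v_j|/(2\sqrt k)$, and zero otherwise. Let $v'\in\mathcal V$ be the average of $q$ independent copies. Then

$$\mathbb E_{v'}\big((v'-v)^\top\bar Z\big)^2\le\frac{2\sqrt k}q\sum_j|v_j|\bar Z_j^2.$$

Both the empirical average and the $\Pi$-average of the right side are at most $12\zeta\omega$. Use $\phi(a+b)\le2\phi(a)+2b^2$ on each side of (9), and average over $v'$. This gives

$$\Pi\phi(v^\top\bar Z)\lesssim N^{-1}\sum_t\phi(v^\top\bar Z_t)+\zeta\omega\lesssim\mathcal E.$$

Finally, (7) removes the clipping. ∎

### B.2 Proof of Lemma 7

*Convex initializer.* Apply Lemma 6 with $b^*=\theta\theta^\top$, $k=L^4s^2$, $D=p^2$ and $\omega=1$. Condition (A1) supplies $\Lambda=C(L)$. Since $(y^2-T/4)_+\le y^4/T$, we have $|\mu-Y^2|\le3Y^4/T$. Hence $M=\hat M-\theta\theta^\top$ satisfies

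$$\Pi\phi(x^\top Mx)\le C(L)(T^{-2}+\zeta).$$

If $\|M\|_F\ge\eta$, then $\|M\|_1\le2L^2s\le2c_0s\|M\|_F$, and (A2) bounds the left side below by $\eta^2/L^3$. This is impossible for large $T$ and small $\zeta$. So $\|M\|_F<\eta$, and the vector $a$ of Step 1 has $\|aa^\top-\theta\theta^\top\|_F\le2\eta$.

*Exhaustive initializer.* Apply Lemma 6 with $T=4$, $\Lambda=2$, $k=\omega=1$ and $D=|\mathcal A|\le(3Lp/\zeta)^s$. Let $b^*$ select a point within $\zeta$ of $\theta$ from the net on a support containing $pa(i)$. The map $r\mapsto e^{-r^2/2}$ is 1-Lipschitz, so the selected point $a$ satisfies

$$\Pi\big(e^{-(a^\top x)^2/2}-e^{-Y^2/2}\big)^2\le C(L)\zeta.$$

The matrix $M=aa^\top-\theta\theta^\top$ has $\|M\|_1\le2s\|M\|_F$. Suppose that $\|M\|_F\ge\eta$. By (A2), (A1) and Markov's inequality, with $\Pi$-probability at least $1/(2L)$ the numbers $(a^\top x)^2$ and $Y^2$ are at most $C(L)$ and differ by at least $\eta/L$. The left side is then at least $c(L)\eta^2$, which is impossible for small $\zeta$.

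*Conclusion.* In both cases,

$$2\eta\ge\|aa^\top-\theta\theta^\top\|_F\ge\|a-\theta\|_2\|a+\theta\|_2/\sqrt2.$$

The larger of the two norms is at least $\|\theta\|_2\ge1/L$, so the smaller is at most $2\sqrt2L\eta$. Hard thresholding at most doubles the distance to an $s$-sparse vector. ∎

### B.3 Proof of Lemma 8

There is a unit vector $a_0\in\mathcal C$ with $|G|\le2\varepsilon h|a_0^\top x|$. When $I=1$, we have $|Y|\le Ch(1+|a_0^\top x|)$. Therefore

$$I\le Cw_h(Y)\{1+(a_0^\top x)^2\},\quad \mathbf 1\{|Y|\le Lh\}\le L^2w_h(Y),\quad \mathbf 1\{|G|>h/4\}\le64\varepsilon^2(a_0^\top x)^2.$$

Parts 1 and 2 follow from Young's inequality and (W1). In part 3, $\tfrac32h-\tfrac14h\le|U|\le\tfrac54Lh+\tfrac14h$. ∎

### B.4 Proof of Lemma 9

Write $u=\alpha\theta+f$ with $f\perp\theta$. Then $|\alpha-1|\le\varepsilon$, $\|f\|_2\le\varepsilon h$, and $f$ is $2s$-sparse. Put $G=f^\top x$ and $Z=\varepsilon I\cdot(1,hx/U)$. The point

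$$b^*=\Big(\frac{1/\alpha-1}{\varepsilon},\ -\frac f{\alpha\varepsilon h}\Big)$$

is feasible. It satisfies $(1+\varepsilon b_0^*)u+\varepsilon hb^{*\prime}=\theta$ and $b^{*\top}Z=I\cdot(Y/U-1)$.

On the band, $|Y/U-1|\le2\varepsilon(1+|a_0^\top x|)$ for a unit $a_0\in\mathcal C$. By (3) and Lemma 8,

$$\Pi(\mu-b^{*\top}Z)^2\le\Pi[I\,(Y/U-1)^4]\le C\varepsilon^4h,\qquad \max_j\Pi(Z_j^2+Z_j^4)\le C\varepsilon^2h.$$

Let $\tilde u$ be the update before thresholding, and put $d=\tilde u-\theta$ and $v=\hat b-b^*$. Then $d=\varepsilon v_0u+\varepsilon hv'$ and $v^\top Z=I\,d^\top x/U$. Lemma 6 with $T=12$, $k=25s$ and $\omega=\varepsilon^2h$ gives

$$\Pi\,\phi(I\,d^\top x/U)\le C(\varepsilon^2+\zeta)\,\varepsilon^2h.\tag{10}$$

We claim that $|d|_h\le\varepsilon h/6$. Since $\|v'_\perp\|_1\le\|v'\|_1+\sqrt s\|v'\|_2\le10\sqrt s$, we have

$$\|d_\perp\|_1\le4\varepsilon\|f\|_1+10\sqrt s\,\varepsilon h\le12\sqrt s\,\varepsilon h.$$

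If the claim fails, (W2) therefore applies to $d$. Intersect the event in (W2) with $\{|G|\le h/4\}$. By Lemma 8, the intersection has mass at least $h/L-C\varepsilon^2h\ge h/(2L)$. On it, $I=1$ and $|d^\top x/U|\ge\varepsilon/(12L^2)$. The left side of (10) is then at least $\varepsilon^2h/(288L^5)$. This is a contradiction for small $\varepsilon_0$ and $\zeta$.

Finally, $\tilde u-d_\perp$ is a multiple of $\theta$ and so is $s$-sparse. Hence $\|u^+-\tilde u\|_2\le\|d_\perp\|_2$. By (4), $|u^+-\theta|_h\le3|d|_h\le\varepsilon h/2$. ∎

### B.5 Proof of Lemma 10

Write $u=\alpha\theta+f$ as above. A non-parent has $|u_j|=|f_j|\le\varepsilon h$. Conversely, $|u_j|\le\varepsilon h$ implies $|\theta_j|<3\varepsilon h$. It remains to analyze the sign test for those $j$ with $|u_j|\le\varepsilon h$.

For such $j$, put $U=U^{(j)}=\alpha Y+G$, where $G=(f-u_j\mathbf e_j)^\top x$. Lemma 8 applies, so $\Pi S_j^2\le9\,\Pi I\le Ch$. Also $|S_j|\le3$. Apply (F1) with $\lambda=\sqrt{\ell/(Nh)}\le1/6$ to both signs and all such $j$. Outside an event of probability $\delta/3$, (W1) implies

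$$\Big|\sum_tS_{t,j}-N\,\Pi S_j\Big|\le C_2\sqrt{Nh\ell}.\tag{11}$$

The variable $U$ does not involve $\xi_j$. Averaging over the sign of $\xi_j$ therefore gives the exact identity

$$\Pi S_j=\theta_j\,\Pi\Big[I\,\mathbf 1\{|\xi_j|\le L\}\frac{|\xi_j|}{|U|}\,\bar F\Big],\tag{12}$$

where $\bar F$ is the mean of $F'$ between the two points $(\theta^\top x^{(j)}\pm\theta_j\xi_j)/U$. For a non-parent, (12) vanishes, so (11) prevents selection.

Now let $j$ be a parent excited at scale $h$. Wherever the integrand of (12) is nonzero, the interval defining $\bar F$ has length at most $6L\varepsilon$. One of its endpoints is $Y/U=(1-G/U)/\alpha$. If $|G|\le h/4$, the interval lies in $[\frac12,\frac32]$ because $\varepsilon\le1/(40L)$. By (3), the integrand is therefore

- nonnegative when $|G|\le h/4$;
- at least $1/(4L^2h)$ when, in addition, the event defining excitation occurs;
- at least $-IL/h$ when $|G|>h/4$.

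For small $\varepsilon_0$, Lemma 8 gives

$$\frac{\Pi S_j}{\theta_j}\ge\frac{h/L-C\varepsilon^2h}{4L^2h}-CL\varepsilon^2\ge\frac1{8L^3}.$$

By (11), node $j$ is selected once $|\theta_j|>16L^3C_2\sqrt{h\ell/N}$. ∎

### B.6 Proof of Lemma 11

By (A1), there is $K=K(L)\ge L$ such that $\Pi(|Y|>K)+\Pi(|d^\top x|>K)\le1/(2L)$ for all unit $d\in\mathcal C$. Put $h_0=1/(4L^2K)$ and $L'=(K+L+1)/h_0$. Condition (W1) and the claim about excitation are immediate.

For (W2), we may take $\|d\|_2=1$. By (4), $\|d\|_1\le\sqrt s+160\sqrt s$, so $d\in\mathcal C$. The matrix $M=(\theta d^\top+d\theta^\top)/2$ has

$$\|M\|_F\ge\|\theta\|_2/\sqrt2,\qquad \|M\|_1\le c_0s\|\theta\|_2.$$

Hence (A2) gives $\Pi\big(|Y|\,|d^\top x|\ge1/(2L^2)\big)\ge1/L$. With $\Pi$-probability at least $1/(2L)$, both factors then lie in $[2h_0,K]$. Since $|d|_{h_0}\le2$, this proves (W2). ∎

### B.7 Proof of Proposition 3

Constants here depend only on $K$, and distributions are conditional on $\mathcal G_{t-1}$. Put $\gamma=1/(2K^5)$. For any probability weights $\pi_{jl}$, the sum below lies in $[0,K^4]$ and has average at least $1/K$. Hence

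$$\sum_{j,l}\pi_{jl}v_{t,j}^2v_{t,l}^2\ge\frac1{2K}\quad\text{on a fraction at least }\gamma\text{ of the rounds}.\tag{13}$$

*Assumption 1 and excitation.* For any unit $a$, the variable $a^\top x$ is Gaussian with absolute mean and standard deviation at most $K$. This gives (A1). Next,

$$\operatorname{Var}(x^\top Mx)\ge2\sum_{j,l}M_{jl}^2v_{t,j}^2v_{t,l}^2,$$

so (13) and (F3) give (A2). For fixed $j$, take $\pi_{jl}\propto\theta_l^2$ in (13). Then $v_{t,j},\tau_t\ge c$ on a fraction $\gamma$ of the rounds. Gaussian density and tail bounds show that $j$ is excited.

*Condition (W1).* Put $z=(Y-\theta^\top m_t)/\tau_t$. Given $Y$, the variable $a^\top x$ is Gaussian with absolute mean at most $K+K|z|$ and variance at most $K^2$. The density of $Y$ multiplied by $\mathbb E[1+(a^\top x)^8\mid Y]$ is thus at most $C(1+z^8)e^{-z^2/2}/\tau_t\le C'/\tau_t$. Since $\int w_h=4h$, (6) gives (W1) for every unit $a$.

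*Condition (W2).* By (6), $\tau_t\ge\tau_0:=\gamma/(2K)$ outside a fraction $\gamma/2$ of the rounds. On the remaining rounds, $Y$ has density at least $c$ on $[-3,3]$. In particular, $\Pi(2h\le|Y|\le3h)\ge ch$. Lagrange's identity gives

$$\operatorname{Var}(d^\top x\mid Y)=\tau_t^{-2}\sum_{j<l}v_{t,j}^2v_{t,l}^2(d_j\theta_l-d_l\theta_j)^2,\qquad \sum_{j<l}(d_j\theta_l-d_l\theta_j)^2=\|d_\perp\|_2^2\|\theta\|_2^2.$$

By (13), on a fraction $\gamma/2$ of the rounds the density bound holds and this variance is at least $c\|d_\perp\|_2^2$. A Gaussian variable exceeds half its standard deviation in absolute value with probability at least $1/2$. Therefore

$$\Pi\big(2h\le|Y|\le3h,\ |d^\top x|\ge c\|d_\perp\|_2\big)\ge ch.$$

This proves (W2) when $\|d_\perp\|_2\ge c'h|\rho|$, for any fixed $c'\in(0,1)$. Otherwise, (W1) gives

$$\Pi\big(|Y|\le3h,\ |d_\perp^\top x|>h|\rho|\big)\le Cc'^2h.$$

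For small $c'$, this is at most half of $\Pi(2h\le|Y|\le3h)$. On the rest of that band, $|d^\top x|\ge h|\rho|\ge|d|_h/2$.

*Excitation at scale $h$.* Suppose $|\theta_j|\le\tau_0/(2K)$ and $\tau_t\ge\tau_0$. Then

$$\operatorname{Var}(\xi_j\mid Y)=v_{t,j}^2\big(1-\theta_j^2v_{t,j}^2/\tau_t^2\big)\ge\tfrac34v_{t,j}^2,$$

and $\mathbb E[\xi_j\mid Y]$ is bounded for $|Y|\le3$. By (13) with $\pi_{jj}=1$, we have $v_{t,j}\ge c$ and $\tau_t\ge\tau_0$ on a fraction $\gamma/2$ of the rounds. On these rounds, $\mathbb P(1/L\le|\xi_j|\le L\mid Y)\ge1/2$ for $|Y|\le3$ and large $L$. Integrating over $2h\le|Y|\le3h$ completes the proof. ∎

## Appendix C. Auxiliary Results

**(F1)** (Freedman's inequality; Beygelzimer et al., 2011, Theorem 1.) Let $D_t$ be martingale differences with $|D_t|\le B$, and fix $0<\lambda\le1/B$. With probability at least $1-\delta$,

$$\sum_tD_t\le\lambda\sum_t\mathbb E[D_t^2\mid\mathcal G_{t-1}]+\lambda^{-1}\log(1/\delta).$$

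For a fixed function $0\le f\le B$, take $\lambda=1/B$ or $\lambda=1/(2B)$. Then each of the following holds with probability at least $1-\delta$:

$$\sum_tf_t\le2N\Pi f+B\log(1/\delta),\qquad N\Pi f\le2\sum_tf_t+4B\log(1/\delta).$$

**(F2)** (Pinelis, 1994, Theorem 3.5.) For $N$ Euclidean martingale differences with $\|D_t\|_2\le B$, we have $\mathbb P(\|\sum_tD_t\|_2\ge r)\le2e^{-r^2/(2NB^2)}$.

**(F3)** (Hypercontractivity; Janson, 1997, Chapter 5.) A polynomial $Q$ of degree at most two in Gaussian variables has $\mathbb EQ^4\le81(\mathbb EQ^2)^2$. By Paley–Zygmund, $\mathbb P(Q^2\ge\mathbb EQ^2/2)\ge1/324$.

**(F4)** (Fano's inequality.) Given laws $P_1,\dots,P_M$ and any law $Q$, every estimator of the index has maximal error probability at least $1-\{\max_m\mathrm{KL}(P_m\|Q)+\log2\}/\log M$.

## References

- D. Baby, A. Das, D. Nagaraj and P. Netrapalli. Near optimal heteroscedastic regression with symbiotic learning. *COLT*, 2023. arXiv:2306.14288.
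- M.-F. Balcan, A. Broder and T. Zhang. Margin based active learning. *COLT*, 2007.
- A. Beygelzimer, J. Langford, L. Li, L. Reyzin and R. Schapire. Contextual bandit algorithms with supervised learning guarantees. *AISTATS*, 2011.
- T. T. Cai, X. Li and Z. Ma. Optimal rates of convergence for noisy sparse phase retrieval via thresholded Wirtinger flow. *Annals of Statistics*, 2016.
- E. Candès, Y. Fan, L. Janson and J. Lv. Panning for gold: model-X knockoffs for high dimensional controlled variable selection. *JRSS B*, 2018.
- E. Candès, T. Strohmer and V. Voroninski. PhaseLift: exact and stable signal recovery from magnitude measurements via convex programming. *CPAM*, 2013.
- J. Chen, N. Shi and X. Yue. Causal discovery from heteroscedastic stochastic dynamical systems under imperfect physical models. arXiv:2602.04907, 2026.
- S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
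- M. Kolar and J. Sharpnack. Variance function estimation in high-dimensions. *ICML*, 2012.
- X. Li and V. Voroninski. Sparse signal recovery from quadratic measurements via convex programming. *SIAM Journal on Mathematical Analysis*, 2013.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.
- G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
- S. Shaer, G. Maman and Y. Romano. Model-X sequential testing for conditional independence via testing by betting. *AISTATS*, 2023.
- E. Shen, T. Wu, M. Majid and A. Moitra. Learning Gaussian graphical models from a Glauber trajectory without mixing. arXiv:2606.31230, 2026.
- M. Simchowitz, H. Mania, S. Tu, M. I. Jordan and B. Recht. Learning without mixing: towards a sharp analysis of linear system identification. *COLT*, 2018.
- C. Zhang. Efficient active learning of sparse halfspaces. *COLT*, 2018. arXiv:1805.02350.
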